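# The Parallel Complexity of Anticovers

Claude

*Autonomous unpublished manuscript*

**Abstract**

An anticover is a set of points in a metric space whose covering radius is at most its smallest pairwise distance. Chandra and Halldórsson used anticovers to approximate dispersion problems and asked whether one can be found in parallel. We show that an anticover of any prescribed size in an $n$-point metric can be found deterministically in polylogarithmic time with $n^{O(\log n\log\log n)}$ processors.

We then prove a nearly matching conditional lower bound. The hypothesis is that a line of $s^{\log s}$ verifiable steps, given by circuits of size $s$, cannot be followed to an end in time $s^{O(1)}$ with $2^{O(s^\alpha)}$ processors. If this holds for some $\alpha>1/2$, anticovers cannot be found in NC. If it holds for all $\alpha<1$, then $n^{(\log n)^{1-\epsilon}}$ processors do not suffice for polylogarithmic time, for any $\epsilon>0$. We also show that ordering the points so that every prefix is an anticover is P-complete.

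**Index Terms:** Dispersion, Anticovers, Parallel Algorithms, Lower Bounds.

## 1 Introduction

You have $p$ weather stations and $n$ possible sites. The inspector will accept your plan if no site is farther from its nearest station than the two closest stations are from each other. You can satisfy her by placing the stations one at a time, each as far as possible from the earlier ones. How many assistants would you need to finish much sooner?

An acceptable plan is an *anticover*, and the sequential method is the algorithm GREEDY. Chandra and Halldórsson [7] derive approximation guarantees for several dispersion problems from the anticover property. They close by asking for a parallel algorithm that obtains an anticover. We write ANTICOVER for the problem of finding one with exactly $p$ points.

**Results.** Table 1 summarizes our answer. The upper bound shows that ANTICOVER is not P-hard under NC reductions, unless every problem in P can be solved in polylogarithmic time with quasi-polynomially many processors. Under the hypothesis below, it is not in NC either. The incremental behavior of GREEDY, which [7] points out as a practical advantage, makes the task P-complete.

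| Task | Processors for polylogarithmic time | Assumption |
|---|---|---|
| One anticover | $n^{O(\log n\log\log n)}$ suffice | none |
| One anticover | $n^{O(1)}$ do not suffice | $\mathcal H(\alpha)$ for some $\alpha>1/2$ |
| One anticover | $n^{(\log n)^{1-\epsilon}}$ do not suffice | $\mathcal H(\alpha)$ for all $\alpha<1$ |
| Nested anticovers of all sizes | $n^{O(1)}$ do not suffice | $\mathrm P\ne\mathrm{NC}$ |

Table 1: Bounds proved in this paper.

**The hypothesis.** Since ANTICOVER is solvable in polynomial time, excluding it from NC unconditionally would separate NC from P. Our lower bound is a reduction from the following local search problem.

> LINE
> *Given:* Tests $\Phi_0,\dots,\Phi_W:\{0,1\}^\lambda\to\{0,1\}$ and steps $F_0,\dots,F_{W-1}:\{0,1\}^\lambda\to\{0,1\}^\lambda$, each a NAND circuit with at most $s$ gates including inputs, and a string $\xi_0$ with $\Phi_0(\xi_0)=1$.
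> *Find:* A pair $(j,\xi)$ with $\Phi_j(\xi)=1$ such that $j=W$ or $\Phi_{j+1}(F_j(\xi))=0$.

One can follow the line from $\xi_0$ for $W$ steps, or try all $2^\lambda$ strings at once. The hypothesis rules out doing much better than both.

**Hypothesis $\mathcal H(\alpha)$.** *No parallel algorithm solves LINE with $W\le s^{\log s}$ in time $s^{O(1)}$ with $2^{O(s^\alpha)}$ processors.*

Its black-box analogue is true. Choose $\xi_1,\dots,\xi_W$ at random, let $\Phi_j$ accept only $\xi_j$, and let $F_j$ map $\xi_j$ to $\xi_{j+1}$ and everything else to zero. An algorithm with fewer than $W$ rounds of evaluations must guess an unrevealed string, so it needs $\Omega(2^\lambda)$ evaluations. If circuits of size $\lambda^{2-\epsilon}$ can be this hard, then $\mathcal H(\alpha)$ holds for some $\alpha>1/2$. Size $\lambda^{1+o(1)}$ gives every $\alpha<1$. Hash chains in the style of [14], with published check values, are natural candidates.

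**Related work.** GREEDY is the farthest-point algorithm analyzed by Gonzalez [10]. A maximal independent set of a threshold graph is an anticover, and can be found in NC [12]. Sets of this kind underlie parallel algorithms for $k$-center [6], but their size cannot be prescribed. Finding the lexicographically first maximal independent set is P-complete [8], but that concerns one particular output. We know of no earlier answer to the question of [7].

LINE is a total version of Sink-of-Verifiable-Line [5]. Hardness of parallelizing such problems is shown in [4] relative to a random oracle, and in [9] under cryptographic assumptions. The quantitative form $\mathcal H(\alpha)$ is ours, and we do not claim that it follows from those works.

We borrow several tools. Short descriptions of independent sets go back to Kleitman and Winston [11], and our sampling step follows Luby [12]. The lower bound uses sum-checking [13] in the square-root form of Aaronson and Wigderson [1], which was brought to fine-grained reductions in [2]. It also uses the row–column checks of verifiable secret sharing [3] and von Neumann's majority redundancy [15].

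**Overview of paper.** Section 2 relates anticovers to independent sets. Section 3 gives the algorithm. Section 4 treats nested anticovers, and introduces a gadget that is used again for the main lower bound in Section 5. Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Notation

The input is a metric $d$ on a set $V$ of $n$ points, and an integer $1\le p\le n$. Let $d(v,X)=\min_{x\in X}d(v,x)$. Let $\mathrm{sep}(X)$ be the least distance between distinct points of $X$, or $\infty$ if $|X|=1$. The set $X$ is an *anticover* if $d(v,X)\le\mathrm{sep}(X)$ for all $v\in V$.

Algorithms run on a deterministic PRAM. We use NC, for search problems as well, to mean polylogarithmic time with polynomially many processors. Logarithms are binary, and $[h]=\{1,\dots,h\}$.

In a graph, $N(v)$ is the set of neighbors of $v$, and $N(A)=\bigcup_{v\in A}N(v)$. A set *dominates* its members and their neighbors. MIS stands for maximal independent set. By [12], any independent set can be extended to an MIS in NC.

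### 2.2 Anticovers and independent sets

List the pairs of points as $e_1,\dots,e_m$ in nonincreasing order of distance. Let $G_t$ be the graph on $V$ with edges $e_{t+1},\dots,e_m$. Thus $G_0$ is complete and $G_m$ has no edges.

**Observation 2.1** *Every MIS of every $G_t$ is an anticover.*

*Proof.* The pairs inside the set are among $e_1,\dots,e_t$. Every other point is joined to the set by a later pair. □

For lower bounds we go in the opposite direction. Given a graph $G$ on the ordered vertices $1,\dots,n$, define for $u\ne v$

$$d_G(u,v)=\begin{cases}1&\text{if $uv$ is an edge,}\\ 2-\min(u,v)/n&\text{otherwise.}\end{cases}$$

These values lie in $[1,2]$, so $d_G$ is a metric.

**Lemma 2.2** *Let $X$ be an anticover of $d_G$ with $|X|\ge2$ that omits some isolated vertex of $G$. Then $X$ is independent, and it dominates every vertex that precedes its second-last element.*

*Proof.* The omitted vertex is at distance more than 1 from $X$. Hence $\mathrm{sep}(X)>1$ and $X$ is independent. If $y$ is its second-last element, then $\mathrm{sep}(X)=2-y/n$. An undominated vertex $v<y$ would have $d_G(v,X)\ge2-v/n>\mathrm{sep}(X)$. □

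## 3 Upper Bound

**Theorem 3.1** *ANTICOVER can be solved in time $(\log n)^{O(1)}$ with $n^{O(\log n\log\log n)}$ processors.*

The difficulty is that the maximal independent sets we compute may all be too small for $G_{t-1}$ and too large for $G_t$. We show that a large independent set can be turned either into an MIS of useful size or into a large independent set with a short description. Throughout, $\gamma=1/512$.

**Lemma 3.2** *For some $L=O(\log^2n\log\log n)$ there are two NC algorithms, on graphs $H$ with at most $n$ vertices, that behave as follows.*

- *The decoder maps $H$ and a string $\sigma\in\{0,1\}^L$ to an independent set $\mathrm{Dec}(H,\sigma)$ of $H$.*
- *The encoder receives $H$, an integer $k\ge1$, and an independent set of size at least $k$. It returns either an MIS $M$ of $H$ with $\gamma k\le|M|\le k$, or a string $\sigma$ with $|\mathrm{Dec}(H,\sigma)|>k$.*

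*Proof of Theorem 3.1.* We maintain an index $t_0$ and an MIS $I$ of $G_{t_0}$ with $|I|\le p$. Initially $t_0=0$ and $I$ is a single point. Suppose that $k=p-|I|\ge1$.

For $t\ge t_0$, obtain $H_t$ from $G_t$ by deleting the vertices that $I$ dominates in $G_t$. An MIS of $H_t$, together with $I$, is an MIS of $G_t$. The graph $H_{t_0}$ has no vertices, while $H_m$ has at least $k$ vertices and no edges.

Compute $\mathrm{Dec}(H_t,\sigma)$ for all $t$ and $\sigma$ in parallel. If none of these sets has more than $k$ vertices, let $H=H_m$ and let $J$ be its vertex set. Otherwise take such a set with $t$ least, and note that $t>t_0$. Since $G_{t-1}$ has just one more edge than $G_t$, deleting at most one vertex leaves an independent set $J$ of $H=H_{t-1}$ with $|J|\ge k$.

In both cases no string decodes to more than $k$ vertices in $H$. On input $(H,k,J)$, the encoder must therefore return an MIS $M$ with $\gamma k\le|M|\le k$. Add $M$ to $I$, and set $t_0$ to the index of $H$.

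After $O(\log p)$ rounds we have $|I|=p$, and Observation 2.1 applies. Each round takes polylogarithmic time with $2^Ln^{O(1)}$ processors. □

The proof of Lemma 3.2 needs a short list of independent sets that depends only on the graph. Let $R$ have at most $n$ vertices and maximum degree at most $\Delta$, where $1\le\Delta\le n$. Call a triple $(u,w,w')$ of vertices, not necessarily distinct, *open* if

$$|(N(w)\cup N(w'))\setminus N(u)|\ge\Delta/4 .$$

An independent set *serves* the triple if it meets $N(w)\cup N(w')$ and avoids $N(u)$.

**Lemma 3.3** *From $R$ and $\Delta$ one can compute in NC a list of $O(\log n)$ independent sets such that every open triple is served by at least a $\gamma$ fraction of the list.*

*Proof.* Let $\rho$ be the power of 2 with $1/(16\Delta)<\rho\le1/(8\Delta)$. Mark the vertices pairwise independently with probability $\rho$, using a sample space of size $O(n^2)$. Let $A$ consist of the marked vertices with no marked neighbor.

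Fix an open triple and let $Y=(N(w)\cup N(w'))\setminus N(u)$. For $v\in Y$, consider the event that $v$ is the only marked vertex of $Y\cup N(u)\cup N(v)$. Its probability is at least $\rho-4\Delta\rho^2\ge\rho/2$. These events are disjoint, and each implies that $A$ serves the triple. So the triple is served with probability at least $(\Delta/4)(\rho/2)\ge1/128$.

Give every open triple weight 1, and repeat the following $r=\lceil1536\log n\rceil$ times. Find the first sample point whose set serves at least $1/128$ of the total weight, append that set to the list, and halve the weights of the triples it serves. The final total weight is at most $n^3(1-1/256)^r\le2^{-r/512}$. Hence each open triple was served at least $r/512$ times. □

*Proof of Lemma 3.2.* The encoder maintains an independent set $X$, the graph $R$ induced by the vertices that $X$ does not dominate, and an independent set $J$ of $R$. Initially $X$ is empty and $J$ is the given set. Degrees and neighborhoods refer to the current $R$.

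Each step begins by extending $J$ to an MIS of $R$, so that $X\cup J$ is an MIS of $H$. If $|X\cup J|\le k$, the encoder returns this set. Otherwise, if $R$ has no edges, it returns a record $\sigma$ of its choices. In the remaining case it chooses an independent set $A$ of $R$, adds $A$ to $X$, and deletes $A\cup N(A)$ from $R$ and $J$.

The steps are grouped into phases. A phase sets $\Delta$ to the current maximum degree, and ends when the maximum degree is at most $3\Delta/4$. There are $O(\log n)$ phases. Call a pair $\{w,w'\}$ *wide* if $|N(w)\cup N(w')|>5\Delta/4$, and a vertex *heavy* if its degree exceeds $3\Delta/4$. The set $A$ is chosen by the first rule that applies.

1. *There is a wide pair.* Then $(u,w,w')$ is open for every $u\in J$ and every wide pair. Choose from the list a set $A$ that serves at least a $\gamma$ fraction of these triples. Then $|J\setminus N(A)|\ge\gamma|J|$, and at least a $\gamma$ fraction of the wide pairs lose a member.

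2. *Some $u\in J$ has degree at least $\Delta/2$.* Take $A=\{u\}$. As no pair is wide, each remaining vertex $w$ has new degree at most $|N(w)\cup N(u)|-|N(u)|\le3\Delta/4$. The phase ends.

3. *Otherwise,* $(u,w,w)$ is open for every $u\in J$ and every heavy $w$. Choose from the list a set $A$ that serves at least a $\gamma$ fraction of these triples. Then $|J\setminus N(A)|\ge\gamma|J|$, and at least a $\gamma$ fraction of the heavy vertices are deleted.

In all three cases the step leaves $X\cup J$ with at least $|X|+\gamma|J|>\gamma k$ vertices, in terms of the old sets. Thus any MIS returned has size between $\gamma k$ and $k$.

No new wide pairs or heavy vertices arise within a phase. A phase therefore uses rules 1 and 3 $O(\log n)$ times, and rule 2 at most once. Recording a list index takes $O(\log\log n)$ bits, and recording a vertex takes $O(\log n)$ bits. The whole record fits in $L$ bits.

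The decoder replays the record. It does not need $J$, since the phases and the lists are determined by the successive graphs $R$. When $R$ has no edges it outputs $X\cup V(R)$, and on a malformed record it outputs the empty set. For a record returned by the encoder, the output is the final $X\cup J$, which has more than $k$ vertices. □

## 4 Nested Anticovers

By Lemma 2.2, an anticover of $d_G$ behaves like an MIS of a prefix of $G$, except that its last vertex may come from anywhere later in the order. We need a way of evaluating circuits that tolerates this extra vertex.

Let $C$ be a circuit of constants and NAND gates, in topological order. Replace each gate by 23 consecutive copies, called *stages*, and let $S$ be the number of stages. A stage *reads* all copies of the inputs of its gate.

A *label* of a stage consists of a guessed bit for each stage it reads, and the name of one stage, which the label *exempts*. A stage has at most $2^{46}S$ labels. The *value* of a label is the NAND of the majorities of its guesses for the two inputs, or the constant if the gate is a constant.

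Suppose that $B'$ reads $B$. A label $\tau$ of $B$ and a label $\tau'$ of $B'$ *clash* if $\tau$ does not exempt $B'$ and the guess of $\tau'$ for $B$ differs from the value of $\tau$. No other labels clash.

**Lemma 4.1**

(a) *Given at most one label for each stage before $B$, and at most one label altogether from the stages after $B$, some label of $B$ clashes with none of them.*

(b) *If every stage has one label and no two clash, then at least 19 copies of each gate have the correct value.*

*Proof.* For (a), guess the values of the earlier labels and exempt the stage of the later one.

For (b) we use induction, constants being immediate. Let $g'$ be an input of $g$. A copy of $g$ with the wrong majority for $g'$ has at least 12 wrong guesses. At most 4 copies of $g'$ have the wrong value, so at least 8 copies of $g'$ exempt this copy of $g$. The copies of $g'$ have 23 exemptions in all, so this happens to at most 2 copies of $g$. With two inputs, at most 4 copies of $g$ are wrong. □

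**Theorem 4.2** *Ordering the points of a metric so that every prefix is an anticover is P-complete under NC reductions.*

*Proof.* GREEDY finds such an ordering. For hardness we reduce from circuit evaluation. For each stage in turn, let $G$ have a clique with one vertex per label, followed by one isolated vertex. Join labels that clash, and end with $2S$ more isolated vertices.

Let $X_1\subset\dots\subset X_{2S}$ be anticovers of $d_G$ with $|X_j|=j$. They are independent by Lemma 2.2. We claim that if $X_j$ misses some stage, then at most one of its vertices comes after the first stage it misses.

The first missed stage can only move forward as $j$ grows. So a first counterexample has exactly two vertices $y<z$ after its first missed stage $B$. If $y$ or $z$ is isolated, Lemma 4.1(a) gives an undominated vertex in $B$. If neither is, the isolated vertex following $B$ is undominated. In both cases an undominated vertex precedes $y$, contradicting Lemma 2.2.

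By the claim, a set $X_j$ that misses a stage has at most $2(S-1)+1$ vertices. Hence $X_{2S}$ labels every stage, and Lemma 4.1(b) gives the value of every gate by majority. □

## 5 Lower Bound for a Single Anticover

The reduction itself requires no hypothesis.

**Theorem 5.1** *An instance of LINE can be transformed into an instance of ANTICOVER with $n\le(Ws)^{O(\sqrt s)}$ and $p\le(Ws)^{O(1)}$, so that every anticover of size $p$ yields a solution. The transformation and the recovery take time $(s+\log W)^{O(1)}$ with $(Ws)^{O(\sqrt s)}$ processors.*

**Corollary 5.2** *Assume $\mathcal H(\alpha)$ with $1/2<\alpha<1$, and let $1\le\beta<2\alpha$. Then ANTICOVER cannot be solved in polylogarithmic time with $2^{O(\log^\beta n)}$ processors.*

*Proof.* For $W\le s^{\log s}$ we have $\log n=O(\sqrt s\log^2s)$. Such an algorithm would solve LINE in time $s^{O(1)}$ with $2^{s^{\beta/2+o(1)}}$ processors. □

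To prove the theorem, we take a circuit that solves the LINE instance and force the anticover to label all its stages. Each stage gets an independent *penalty set* of more than $p$ vertices, whose only neighbors are labelled vertices of that stage.

A piece of a penalty set could then form an anticover by itself. To prevent this, we let the penalty set encode the start of the line, and place encodings of later states *before* it. A large piece of one encoding leaves an entire encoding of the next state undominated. An anticover can therefore contain a large piece only where the line ends.

### 5.1 Programs

A *program* has an $h\times h$ array of memory cells, instructions $f_0,\dots,f_{T-1}$, and invariants $\Lambda_0,\dots,\Lambda_T$. An instruction replaces the bits in four specified cells by a function of those four bits. An invariant is a system of at most $h^2$ linear equations in the cells.

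An array $x$ is *valid at level $i$* if its entries are bits and it satisfies $\Lambda_i$. A start state $x^0$, valid at level 0, is given. A *dead end* is a pair $(i,x)$ with $x$ valid at level $i$, such that $i=T$ or $f_i(x)$ is not valid at level $i+1$.

**Lemma 5.3** *An instance of LINE can be converted in NC to a program with $h=O(\sqrt s)$ and $T=O(Ws)$, such that a solution can be read from any dead end. The equations may be taken modulo any prime $q\ge5$.*

*Proof.* Give a NAND gate with input cells $u,v$ two cells $z,w$ and the equation $u+v+2z-w=2$. For given bits $u,v$ this has a unique solution in bits, also modulo $q$, and in it $z$ is the NAND of $u$ and $v$.

Use two banks of $O(s)$ cells. Let $\Gamma_j$ consist of the gate equations of $\Phi_j$, applied to a designated string $\xi$ of cells, and the equation saying that its output is 1. All these cells lie in bank $j\bmod2$. The first invariant is $\Gamma_0$ and the last is $\Gamma_W$. The start state holds the evaluation of $\Phi_0$ on $\xi_0$.

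To pass from $\Gamma_j$ to $\Gamma_{j+1}$, evaluate $F_j(\xi)$ and then $\Phi_{j+1}(F_j(\xi))$ in the other bank, one gate per instruction. Using double negations, we may assume that the outputs of $F_j$ are distinct non-input gates. Each instruction adds its gate's equation to the invariant. It changes only cells absent from the previous invariant, so it preserves validity. One further instruction changes nothing and replaces the invariant by $\Gamma_{j+1}$.

Validity can be lost only at that last instruction, and only if $\Phi_{j+1}(F_j(\xi))=0$. In that case $(j,\xi)$ is a solution. A valid state at level $T$ holds a string accepted by $\Phi_W$. □

### 5.2 Views

We encode a state by many short pieces that check one another. Let $\ell=3h^2$, and work in $\mathbb F_q$ for a prime $q>\ell$ to be chosen later. For an array $x\in\mathbb F_q^{h\times h}$, let $\hat x(u,v)$ be the polynomial of degree less than $h$ in each variable that agrees with $x$ on $[h]^2$.

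Fix a level $i$. Let $(u_j,v_j)$, $1\le j\le4$, be the cells of $f_i$, or any four cells if $i=T$. Write validity as at most $2h^2$ equations $g_0(x)=g_1(x)=\dots=0$, namely the equations $x_{uv}^2-x_{uv}=0$ and those of $\Lambda_i$. For $a\in\mathbb F_q$ we have

$$\sum_j a^jg_j(x)=\kappa+\sum_{u,v\in[h]}\bigl(\phi_{uv}x_{uv}^2+\psi_{uv}x_{uv}\bigr),\tag{1}$$

where $\kappa,\phi,\psi$ depend only on $i$ and $a$. If $x$ is not valid, (1) vanishes for fewer than $2h^2$ values of $a$. For a univariate polynomial $r$, put

$$Q_{i,a}(u,r)=\sum_{v\in[h]}\bigl(\hat\phi(u,v)\,r(v)^2+\hat\psi(u,v)\,r(v)\bigr).$$

A *probe* is a triple $(b,r',c')$, where $b\in\mathbb F_q$ is its *position* and $r',c'$ are polynomials of degree less than $h$. Consider a tuple $\omega=(a,r,c,c_1,\dots,c_4,\mu)$ in which $(a,r,c)$ is a probe, each $c_j$ has degree less than $h$, and $\mu$ has degree less than $3h$. The probe $(b,r',c')$ *accepts* $\omega$ if

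$$r(b)=c'(a),\quad c(b)=r'(a),\quad c_j(b)=r'(v_j)\ \ (1\le j\le4),\quad \mu(b)=Q_{i,a}(b,r').\tag{2}$$

The tuple is a *view* at level $i$ and position $a$ if its own probe $(a,r,c)$ accepts it and $\kappa+\sum_{u\in[h]}\mu(u)=0$. There are at most $q^{9h+1}$ views at each level.

A probe $(b,r',c')$ is *true for $x$* if $r'=\hat x(b,\cdot)$ and $c'=\hat x(\cdot,b)$. A view is *true for $x$* if its probe is, each $c_j$ equals $\hat x(\cdot,v_j)$, and $\mu(u)=Q_{i,a}(u,\hat x(u,\cdot))$. For this $\mu$, the quantity $\kappa+\sum_{u\in[h]}\mu(u)$ equals (1). Thus a valid state has exactly one true view at each position.

**Lemma 5.4** *The following hold at each level, with $x$ any array.*

(a) *Every probe true for $x$ accepts every view true for $x$.*

(b) *A view accepted by probes true for $x$ at $3h$ distinct positions is true for $x$.*

(c) *A probe that accepts views true for $x$ at $h$ distinct positions is true for $x$.*

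(d) *If at least $\ell$ views have distinct positions, and the probe of each accepts all of them, then they are all true for one valid state.*

*Proof.* Part (a) is substitution in (2). In (b), each polynomial of the view agrees with its true counterpart at $3h$ points, and so equals it. Part (c) follows in the same way from the first two equations of (2).

For (d), pick $h$ of the views, and interpolate to get $x$ with $r=\hat x(a,\cdot)$ for each of them. The first equation of (2) gives $c'=\hat x(\cdot,b)$ for every probe in the collection. The same equation then gives $r=\hat x(a,\cdot)$ for every view. All the probes are thus true for $x$, and by (b) so are all the views. Hence (1) vanishes at $\ell\ge2h^2$ positions, and $x$ is valid. □

A view at level $i<T$ claims that the four cells of $f_i$ hold the values $c_j(u_j)$. Let $\delta$ be the array of changes that $f_i$ makes on these values, with $\delta=0$ if they are not all bits. The *advanced probe* of the view is

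$$\bigl(a,\ r+\hat\delta(a,\cdot),\ c+\hat\delta(\cdot,a)\bigr).$$

If the view is true for a valid state $x$, its advanced probe is true for $f_i(x)$.

### 5.3 The graph

Let $C$ be a circuit of size $(Ws)^{O(1)}$ that follows the line from $\xi_0$ and outputs the first solution. Form its $S$ stages as in Section 4, and take the program of Lemma 5.3. Put $p=S(T+1)\ell$, and let $q$ be a prime with $p<q\le2p$.

The graph $G$ has a *block* $(B,i)$ for each stage $B$ and each level $0\le i\le T$.

- For $i\ge1$, the block has a vertex for every choice of a view at level $i$, a label of $B$, and a *color* in $\mathbb F_q$.
- The block $(B,0)$ is the penalty set. It consists of the $q$ true views of $x^0$, with no labels or colors.

Blocks are ordered by stage, and within a stage by *decreasing* level. The order inside a block is arbitrary. Last come $q$ isolated *padding* vertices.

Call two vertices *compatible* if they are not adjacent. Vertices of different stages are compatible unless they carry labels that clash. Now let $y$ and $z$ be distinct vertices of one stage, at levels $i\le j$ respectively. They are compatible iff their labels are equal, when both have one, and the relevant condition below holds.

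- $j=i$: their positions differ, their colors (if any) are equal, and the probe of each accepts the view of the other.
- $j=i+1$: the advanced probe of $y$ accepts the view of $z$.
- $j\ge i+2$: the color of $z$ equals the position of $y$.

A *class* of a valid state $x$ in block $(B,i)$ consists of its $q$ true views, with one fixed label and color if $i\ge1$. Classes are independent by Lemma 5.4(a). The block $(B,0)$ is a single class.

**Lemma 5.5** *If a vertex $z$ outside a class $K$ is compatible with at least $\ell$ vertices of $K$, then it is compatible with all of $K$.*

*Proof.* Let $K$ be a class of $x$ in block $(B,i)$. The conditions on labels are the same for all of $K$, which settles the case where $z$ is not in stage $B$. So let $z$ be in block $(B,j)$.

- If $j\le i-2$, the remaining condition involves only the common color of $K$.
- If $j=i-1$, the advanced probe of $z$ is true for $x$ by Lemma 5.4(c), and so accepts all views of $K$.
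- If $j=i$, the view of $z$ is true for $x$ by Lemma 5.4(b). This would put $z$ in $K$.
- If $j=i+1$, the view of $z$ is true for $f_i(x)$ by Lemma 5.4(b), and all advanced probes of $K$ accept it.
- If $j\ge i+2$, then $z$ is compatible with at most one vertex of $K$, so this case does not occur. □

### 5.4 Recovering a solution

Let $X$ be an anticover of $d_G$ of size $p$. It omits a padding vertex, so Lemma 2.2 applies. Call a class *free* if none of its vertices has a neighbor in $X$. Since $q>p$, a free class contains an undominated vertex. Hence

$$\text{no free class lies wholly before the second-last element of }X.\tag{3}$$

**Lemma 5.6** *If $X$ has at least $\ell$ vertices in block $(B,i)$, then their views are true for a state $x$ such that $(i,x)$ is a dead end.*

*Proof.* By Lemma 5.4(d), these vertices lie in one class $K$ of a valid state $x$. By Lemma 5.5, $K$ is free. By (3), at most one vertex of $X$ comes after the block. Call it $z$, if it exists. Also, $X$ has no vertex in a block $(B,j)$ with $j\ge i+2$, since such a vertex is compatible with at most one vertex of $K$.

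Suppose that $(i,x)$ is not a dead end, so that $x'=f_i(x)$ is valid at level $i+1$. We choose a label $\tau$ and a color $\chi$. If $X$ has a vertex in block $(B,i+1)$, take its label and color. Otherwise:

- Let $\chi$ be the position of $z$ if $z$ is in stage $B$, and arbitrary if not.
- If $i\ge1$, let $\tau$ be the label of $K$.
- If $i=0$, let $\tau$ clash with no label that occurs in $X$. Lemma 4.1(a) provides one, because $X$ uses at most one label per stage and only $z$ can lie in a later stage.

Let $K'$ be the class of $x'$ in block $(B,i+1)$ with label $\tau$ and color $\chi$. We check that no vertex of $X$ has a neighbor in $K'$.

- A vertex of $X$ outside stage $B$ has no label that clashes with $\tau$. Indeed, $\tau$ either occurs in the independent set $X$ or was chosen for this purpose.
- A vertex of $X$ in block $(B,i+1)$ has a view true for $x'$, by Lemma 5.4(b). It has label $\tau$ and color $\chi$, so it belongs to $K'$.
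- A vertex of $X$ in block $(B,i)$ has label $\tau$ or none, and its advanced probe is true for $x'$.
- The only other possibility is that $z$ lies in stage $B$. Then its level is at most $i-1$, its label is $\tau$ or absent, and its position is $\chi$. The last fact holds by the choice of $\chi$, or by compatibility with the vertex from which $\chi$ was taken.

Thus $K'$ is free. But it precedes block $(B,i)$, which holds at least two vertices of $X$. This contradicts (3). □

*Proof of Theorem 5.1.* If some block has at least $\ell$ vertices of $X$, interpolation recovers a dead end by Lemma 5.6, and Lemma 5.3 gives a solution.

Otherwise the blocks hold at most $S(T+1)(\ell-1)\le p-2$ vertices of $X$, so the second-last element of $X$ is a padding vertex. By (3), no penalty set $(B,0)$ is free. Its only neighbors are labelled vertices of stage $B$, so $X$ gives a label to every stage. As $X$ is independent, each stage gets one label and no two clash. By Lemma 4.1(b), majorities give the output of $C$, which is a solution.

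Finally, $S$, $T$ and $q$ are $(Ws)^{O(1)}$ and $h=O(\sqrt s)$, so

$$n\le S(T+1)\cdot q^{9h+1}\cdot2^{46}S\cdot q+q=(Ws)^{O(\sqrt s)}.$$

The prime is found by exhaustive parallel search. All tuples and all pairs of vertices are tested in parallel, each in time $(s+\log W)^{O(1)}$. The recovery uses only counting, interpolation and majorities. □

## 6 Discussion

If $\mathcal H(\alpha)$ holds for all $\alpha<1$, the number of processors needed to find an anticover in polylogarithmic time is $n^{(\log n)^{1\pm o(1)}}$. Our lower bounds concern exact anticovers in general metrics. They do not exclude NC approximation algorithms for dispersion problems that work by other means.

The problem LINE also appears inside the upper bound. The pairs $(t,\sigma)$ with $|\mathrm{Dec}(H_t,\sigma)|>k$ can be recognized in NC, and the encoder either steps from one of them to another at $t-1$ or finishes the round. Shortcutting this line is the algorithm's only use of superpolynomially many processors. This is not a converse to Corollary 5.2, because these circuits are much larger than the strings they act on.

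Several questions remain. Can the factor $\log\log n$ be removed from Theorem 3.1? Can $\mathcal H(\alpha)$ be replaced by an assumption about sequential computation that does not involve verifiable states? What is the best running time with polynomially many processors? And can exact anticovers be found in NC for points in the plane?
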